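\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[linesnumbered,ruled,vlined]{algorithm2e}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\eps}{\varepsilon}
\newcommand{\fb}{\mathrm{fb}}

\title{Priced Search: Nearly Tight Expansion Bounds for\\ Multi-Goal Path Finding Beyond the Spanning Tree}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A minimum spanning tree of the $k$ terminals gives a 2-approximation for Multi-Goal Path Finding. We study how many further node expansions are needed to do better, instance by instance, in undirected graphs with consistent heuristics. We give a deterministic search with two guarantees that do not depend on $k$. If any $N$ expansions prove a lower bound on the optimum, it proves that bound up to a factor $1+\eps$ with $O(N/\eps)$ expansions after the tree. It also returns a $(1+\eps)$-approximate route, after a number of further expansions that is $O(\eps^{-1}\log(2/\eps))$ times the size of a smallest optimality certificate with margin $\eps$. The first factor is optimal, and the second is optimal up to the logarithm in the general form of the guarantee, which allows any target ratio. The margin cannot be dropped: against ordinary optimality certificates, every search that achieves a constant ratio below 2 loses a factor $\Omega(k)$, and this is tight. We count expansions, not running time.
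\end{abstract}

\section{Introduction}

In Multi-Goal Path Finding (MGPF) we are given an undirected graph $G=(V,E)$ with non-negative edge costs and a set $T$ of $k\ge2$ terminals. The terminals are an origin $s$, a destination $d$ (possibly equal to $s$) and the goals. A \emph{route} is a walk from $s$ to $d$ through all the terminals, and $C^*$ is the least cost of a route. The graph is discovered by expanding nodes, and the usual measure of a search is how many nodes it expands.

Doubling a minimum spanning tree (MST) of the terminals gives a 2-approximation \cite{KMB,Mehlhorn}. The S$^*$ framework of Chour, Rathinam and Ravi \cite{Sstar} builds this tree by heuristic search, as a generalization of A$^*$ and bi-directional search. Its savings in expansions are shown experimentally. Its a-posteriori guarantees, which compare the route with the tree, lie between 1.68 and 1.98. A sampling-based successor keeps the ratio 2 \cite{IST}. Better ratios are available once all distances between terminals are known \cite{Zenklusen}, but computing these distances is the work that heuristic search and lazy tour planning \cite{Saha} try to avoid.

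For two terminals, search effort is well understood. Apart from ties, A$^*$ is optimal among uni-directional searches \cite{DP}, and NBS is within a factor 2 of every admissible front-to-end bi-directional search \cite{Eckerle,NBS}. Without heuristics, bi-directional Dijkstra is instance-optimal on positively weighted multigraphs \cite{Haeupler}. The argument for NBS finds two nodes of which every competitor must expand one. A route has up to $k$ uncertain parts, so the same argument loses a factor $2k$ for MGPF. We know of no published instance-by-instance guarantee for MGPF.

This article determines when the loss in $k$ can be avoided. We present one algorithm, Priced Search, which starts where the tree computation ends, and we prove the following.
\begin{itemize}
\item \textbf{Proving bounds (Theorem~\ref{thm:bound}).} If any $N$ expansions prove $C^*\ge B$, then Priced Search proves $C^*\ge B/(1+\eps)$ within $48N/\eps$ expansions, unless it has already met its target ratio and stopped. The competitor may be tailored to the instance.
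\item \textbf{Finding routes (Theorem~\ref{thm:route}).} For any target $\alpha\ge1$, it returns a route with a proof of ratio $\alpha(1+\eps)$ within $O(\eps^{-1}\log(2/\eps))\cdot N$ expansions. Here $N$ is the size of a smallest certificate of ratio $\alpha$ \emph{with margin $\eps$}. Such a certificate must deal with all visiting orders that look no worse than $(1+\eps)C^*$, which is more than correctness requires. Without a margin the factor is $6k$.
\item \textbf{Limits (Theorems~\ref{thm:eps} and~\ref{thm:barrier}).} Both guarantees need a factor $\Omega(1/\eps)$, even for randomized searches. Moreover, there are instances where ratio 2 takes $O(k)$ expansions, while ratio $2-66/k$ takes $\Omega(k)$ times as many expansions as a proof of exact optimality.
\end{itemize}
Thus, once the tree is known, the quality of a given route can be certified almost as cheaply as possible for any number of goals. For finding routes, the ratio 2 of S$^*$ is a sharp limit unless the benchmark has a margin.

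The main new tool is a repair lemma (Lemma~\ref{lem:repair}). It prices the non-tree edges of a graph so that any set of small price can be deleted and its ends reconnected cheaply, with no dependence on the size of the graph. Its proof starts from Rizzi's construction of light cycle bases \cite{Rizzi}, which repeatedly deletes the heaviest part of a cycle and loses a logarithm of the graph size. The statement resembles strict cost sharing for Steiner forests \cite{GK}. We also use witness sets from computing with uncertainty \cite{Erlebach} and the pricing method for covering problems \cite{BYE}.

\section{Background and Preliminaries}

Each terminal $t$ has a consistent heuristic $\bar h_t$. Put $h(u,v)=\max_{t\in T}|\bar h_t(u)-\bar h_t(v)|$. This function satisfies the triangle inequality, and $h(u,v)\le c(u,v)$ on every edge.\footnote{Our upper bounds hold for any pseudometric $h$ with $h\le c$ on edges, so they also cover front-to-front heuristics.}

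Expanding a node makes its incident edges \emph{known}. A search may expand only \emph{generated} nodes, that is, terminals and neighbors of expanded nodes. It returns a route of known edges. Known edges are stored, and computation on them is not counted. We assume that $V$ is finite and that a route exists.

For $X\subseteq V$, the \emph{optimistic graph} $G_X$ contains the edges of $G$ with an end in $X$. It also contains a \emph{virtual} edge of cost $h(u,v)$ between every two nodes outside $X$. This is the standard way to express what consistency implies \cite{Shaham}.

A \emph{leg} is a pair of distinct terminals. Let $\ell_X(e)$ be the distance in $G_X$ between the ends of a leg $e$, and let $cost^*(e)=\ell_V(e)$ be its true cost. A \emph{plan} $\pi$ is a walk of legs from $s$ to $d$ through all terminals, with repetitions allowed, and $\ell_X(\pi)$ is the sum over its legs. Put
\[
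L(X)=\min_\pi \ell_X(\pi),
\]
and let $U(X)$ be the least cost of a route in $G$ whose edges all have an end in $X$. If $X\subseteq X'$, every edge of $G_{X'}$ appears in $G_X$ at no greater cost. Hence $\ell_X\le\ell_{X'}\le cost^*$ and $L(X)\le C^*\le U(X)$.

The graph $G_X$ is itself a consistent instance, and a search that expands only $X$ cannot distinguish it from $G$. So $L(X)$ is exactly the best lower bound that expanding $X$ proves. In particular, a deterministic search that guarantees ratio $\alpha$ on all consistent instances must expand a set $X$ with $U(X)\le\alpha L(X)$.

A leg is \emph{settled} by $X$ if no least-cost path between its ends in $G_X$ has a virtual edge. In that case $\ell_X(e)=cost^*(e)$. We write $A$ for the set expanded so far by our own search. A leg is \emph{confirmed} if a known path of cost $\ell_A(e)$ joins its ends. This path is then a least-cost path in $G$.

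\begin{lemma}\label{lem:witness}
Every unconfirmed leg $e$ has a least-cost path in $G_A$ with exactly one virtual edge. The ends of this edge, called the \emph{witnesses} of $e$, are generated and unexpanded. If $X$ contains neither witness, then $\ell_X(e)\le\ell_A(e)$ and $X$ does not settle $e$.
\end{lemma}

\begin{proof}
Any least-cost path for $e$ in $G_A$ has a virtual edge. Let $u$ and $v$ be its first and last nodes outside $A$. They are distinct and generated. Every edge of $G_A$ costs at least its $h$-value, so we may replace the part between $u$ and $v$ by the virtual edge $uv$.

If $u,v\notin X$, this path exists in $G_X$, still has a virtual edge, and costs at most $\ell_A(e)\le cost^*(e)$. If $e$ were settled, it would be a least-cost path in $G_X$, a contradiction.
\end{proof}

The lemma also shows that $\ell_A$ and the witnesses can be computed from the generated nodes alone.

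\paragraph{The tree.} Priced Search starts from an expanded set $A_0$ and a spanning tree $S$ of legs with the following property.
\begin{itemize}
\item[\textbf{(T)}] Every leg of $S$ is confirmed, and their total cost satisfies $c(S)\le L(A_0)$.
\end{itemize}
Any deterministic search that always finds an MST of the terminals together with its paths, such as S$^*$, provides (T). Indeed, its output is also correct for $G_{A_0}$, and the legs of every plan connect $T$.

For completeness, we note that the known arguments of \cite{Erlebach,NBS} bound the cost of this first stage. Call $X_0$ a \emph{tree certificate} if it settles every leg of every MST for $\ell_{X_0}$.

\begin{lemma}\label{lem:tree}
An MST with property (T) can be found with at most $2|X_0|$ expansions, for every tree certificate $X_0$.
\end{lemma}

\begin{proof}
Starting from the empty forest, repeatedly take a leg $e$ of least $\ell_A$ among those joining two components. Add $e$ if it is confirmed, and otherwise expand both its witnesses. The values $\ell_A$ only increase, and those of added legs stay fixed. So the result is a run of Kruskal's algorithm both for $\ell_{A_0}$ and for $cost^*$, which gives (T).

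Suppose that $X_0$ misses both witnesses of a chosen leg $e$. Then $e$ is unsettled and lies in no MST for $\ell_{X_0}$. In such an MST, the path between the ends of $e$ has a leg $e'$ joining two current components. Since $e'$ is settled,
\[
\ell_{X_0}(e')=cost^*(e')\ge\ell_A(e')\ge\ell_A(e)\ge\ell_{X_0}(e).
\]
Exchanging $e'$ for $e$ gives an MST containing $e$, a contradiction. Thus $X_0$ meets each of the disjoint pairs that we expand.
\end{proof}

\paragraph{Certificates with a margin.} The \emph{fallback cost} $\fb_X(\pi)$ is the least true cost of a plan that uses only legs of $S$ and those legs of $\pi$ that $X$ settles. For $\alpha\ge1$ and $\eps\ge0$, call $X$ an \emph{$(\alpha,\eps)$-certificate} (relative to $S$) if it has the following property.
\begin{itemize}
\item[\textbf{(C)}] Every plan $\pi$ with $\ell_X(\pi)\le(1+\eps)C^*$ has $\fb_X(\pi)\le\alpha\,\ell_X(\pi)$.
\end{itemize}
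We call $\eps$ the margin. Applying (C) to a plan minimizing $\ell_X$ shows that $X$ and the tree prove ratio $\alpha$.

If $X$ settles all legs of all plans minimizing $\ell_X$, it is a $(1,0)$-certificate. This is an ordinary proof of optimality with no unresolved ties. If $X$ settles all legs, it is a $(1,\eps)$-certificate for every $\eps$. In general, a certificate may ignore legs that lie on no nearly optimal plan, as well as legs that the tree can replace within the allowed ratio.

\section{Priced Search}

\begin{algorithm}[t]
\textbf{Input:} $A_0$ and $S$ with property (T), a target $\alpha\ge1$, and $\eps\in(0,1]$\\
$A:=A_0$; every node has credit $0$\\
\While{$U(A)>\alpha(1+\eps)L(A)$}{
  $\pi:=$ a plan with at most $k$ legs and $\ell_A(\pi)=L(A)$\\
  $O:=$ the set of witnesses of the unconfirmed legs of $\pi$\\
  $p:=(p_1+p_2+p_3)/3$ \tcp*{probability vectors on $O$}
  Raise the credit of each $u\in O$ at rate $p(u)$ until some credit in $O$ equals $1$\\
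  Expand one node of $O$ with credit $1$ and add it to $A$
}
\textbf{return} a known route of cost $U(A)$, and the bound $L(A)$
\caption{Priced Search}\label{alg}
\end{algorithm}

Each iteration of Algorithm~\ref{alg} computes the plan that currently looks best. By the triangle inequality, at most $k$ legs are needed. Some leg is unconfirmed, since otherwise $U(A)=L(A)$. Instead of expanding all the witnesses, the search divides credit among them and expands a node when it is fully paid for.

The vector $p_3$ is uniform on $O$. The vectors $p_1$ and $p_2$ are defined below and take polynomial time to compute. Finding $\pi$ and $U(A)$ is a traveling salesman problem on $k$ points, which dynamic programming solves in time exponential in $k$.

Every iteration expands a new node, so the search stops. Its route has ratio at most $\alpha(1+\eps)$ by the stopping rule. To count expansions, write $p(X)=\sum_{u\in X\cap O}p(u)$.

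\begin{lemma}\label{lem:credit}
If $p(X)\ge\gamma>0$ in each of the first $m$ iterations, then $m\le|X|/\gamma$.
\end{lemma}

\begin{proof}
These iterations hand out at least $m$ units of credit. The set $X$ receives at least a $\gamma$ fraction of it, and no node receives more than one unit.
\end{proof}

\subsection{A-posteriori guarantees of Priced Search}

Fix an iteration and put $L=L(A)$. Realize each leg of $\pi$ by a known least-cost path or by the path of Lemma~\ref{lem:witness}. This gives a walk $Y$ of cost $L$ in $G_A$. The known edges of $Y$ and the paths of $S$ form a connected graph that contains $O$. By (T), it costs at most $2L$.

Walk around a doubled spanning tree of this graph and order $O$ cyclically by first visits. Each $u\in O$ then has a successor $\sigma(u)$ and a known walk to it of some cost $y(u)$, where $y(O)\le4L$. Define $p_1=y/y(O)$, or take $p_1$ uniform if $y(O)=0$. In both cases $y(u)\le4Lp_1(u)$.

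\begin{lemma}\label{lem:bypass}
If $O\not\subseteq X$, then $L(X)\le(1+16p_1(X))L$.
\end{lemma}

\begin{proof}
Let $Z=O\cap X$. The arcs $u\to\sigma(u)$ for $u\in Z$ form disjoint paths, each ending in $O\setminus X$. Regard $Y$ as a multigraph. Add a new copy $u'$ of each $u\in Z$, and write $u'=u$ for $u\in O\setminus X$. Move every virtual edge $uv$ of $Y$ to $u'v'$.

For each $u\in Z$, add $\mu_u$ copies of the known walk from $u$ to $\sigma(u)$. Also add $\mu_u$ copies of an edge $u'\sigma(u)'$ of cost $h(u,\sigma(u))\le y(u)$. Choose $\mu_u\in\{1,2\}$ in order along each path so that every new node has even degree.

These operations change the degree parities of $u$ and $u'$ in the same way, so each $u\in Z$ keeps its parity from $Y$. All other nodes keep theirs too. The multigraph is connected, because $u$ and $u'$ are both joined to the end of their path. It therefore has an Euler trail from $s$ to $d$, which visits all terminals and costs at most $L+4y(Z)$.

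Every edge at a new node costs the $h$-value of the corresponding original nodes. So each passage through new nodes can be dropped if it is closed, and otherwise replaced by one virtual edge between nodes of $O\setminus X$, at no extra cost. Every edge is now an edge of $G$ or a virtual edge with both ends outside $X$. Hence $L(X)\le L+4y(Z)\le L+16Lp_1(X)$.
\end{proof}

Let $\eta\in(0,1]$. As long as $(1+\eta)L(A)<L(X)$, either $O\subseteq X$ or the lemma applies. In both cases $p_1(X)\ge\eta/16$, so $p(X)\ge\eta/48$. These iterations come first, because $L(A)$ never decreases. Lemma~\ref{lem:credit} now gives our first theorem.

\begin{theorem}\label{thm:bound}
For every $X\subseteq V$ and every $\eta\in(0,1]$, Priced Search makes at most $48|X|/\eta$ expansions beyond $A_0$ while $(1+\eta)L(A)<L(X)$.
\end{theorem}

For example, take a route from any source, and suppose that some search can prove it $\alpha$-approximate with $N$ expansions. Within $48N/\eps$ expansions, Priced Search proves ratio $\alpha(1+\eps)$ either for that route or for one of its own.

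\subsection{Pricing the legs}

The proof of Lemma~\ref{lem:bypass} creates new legs. This is harmless for lower bounds, but a certificate may settle such a leg by a path that our search has never seen. To find routes, we must repair a plan using only its own legs and those of the tree.

\begin{lemma}[Repair]\label{lem:repair}
Let $H$ be a connected multigraph with non-negative edge costs of total $W$. Let $N\neq\emptyset$ be the set of edges outside some spanning tree, and let $\tau\ge1$ be an integer. One can compute in polynomial time a probability vector $q$ on $N$ with the following property. For every $F\subseteq N$ there is an edge set $R$ of $H-F$ that connects the two ends of each edge of $F$ and satisfies
\[
c(R)\le4000\,\tau\,\bigl(q(F)+2^{-\tau}\bigr)\,W .
\]
\end{lemma}

\begin{proof}
Assume $W>0$ and let $H$ have $m$ edges. Raise every cost to at least $W/m$. The total is now at most $2W$.

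\medskip\noindent\emph{Threads and cores.}
Let $\beta(J)$ be the dimension over $\mathbb F_2$ of the cycle space of a graph $J$. Repeatedly delete nodes of degree at most one from $J$. In what remains, nodes of degree at least three are \emph{branch nodes}. The remaining edges split into \emph{threads}: paths, possibly closed, that run between branch nodes through nodes of degree two, and components that are cycles. Counting degrees gives at most $2\beta(J)$ branch nodes and $3\beta(J)$ threads. Every cycle is a union of threads.

An \emph{$r$-core} is a nonempty subgraph of minimum degree at least two whose own threads all cost at most $r$. Repeatedly deleting nodes of degree at most one and threads of cost above $r$ never removes an edge of an $r$-core. This is because a current thread that shares an edge with the core lies inside one of the core's threads. So the process leaves the unique maximal $r$-core, or nothing. Each deleted thread lowers $\beta$ by at most one. Hence
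\begin{equation}\label{eq:sparse}
c(J)\ge r\,\beta(J)\qquad\text{if $J$ has no $r$-core.}
\end{equation}

\medskip\noindent\emph{Phases.}
Put $r_j=2^jW/(2m)$ and $H_1=H$. Phase $j$ starts with a graph $H_j$ that has no $r_{j-1}$-core, as is true for $j=1$. To \emph{break} a surviving cycle is to delete the most expensive thread of $H_j$ on it. This lowers $\beta$ by exactly one. The phase has two steps.
\begin{enumerate}
\item[(a)] While there is a cycle of cost at most $2\tau r_j$, break it.
\item[(b)] Let $Q_j$ be the maximal $r_j$-core of the remaining graph, or empty if there is none. While a cycle of $Q_j$ survives, break it.
\end{enumerate}
The resulting graph $H_{j+1}$ has no $r_j$-core, since one would lie in $Q_j$ and contain a cycle. After $O(\log m)$ phases no cycle is left. Write $\beta_j=\beta(H_j)$ and $B=\sum_{j\ge1}r_j\beta_j$.

Call a thread of $H_j$ \emph{light} if it costs less than $r_j/24$. The union $J$ of the light threads costs at most $\beta_jr_j/8$, so $\beta(J)\le\beta_j/4$ by \eqref{eq:sparse}. A break that deletes a light thread has its whole cycle in $J$, and so lowers $\beta$ of the surviving part of $J$. Thus at most $\beta_j/4$ of the $\beta_j-\beta_{j+1}$ breaks in phase $j$ delete a light thread. Adding the deleted costs gives
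\[
\sum_j\frac{r_j}{24}\Bigl(\frac34\beta_j-\beta_{j+1}\Bigr)\le2W .
\]
Since $\sum_jr_j\beta_{j+1}\le B/2$, we obtain
\begin{equation}\label{eq:budget}
B\le192\,W .
\end{equation}

\medskip\noindent\emph{Prices.}
The broken cycles are linearly independent, since each has an edge that no later one has. Let $Z_j$ be the span of those broken before phase $j$. It has dimension $|N|-\beta_j$. An element of the cycle space is determined by its restriction to $N$. By Gaussian elimination, we can therefore choose nested sets $I_1\subseteq I_2\subseteq\dots\subseteq N$ such that restriction to $I_j$ is a bijection from $Z_j$ to $\mathbb F_2^{I_j}$. Define
\[
q(e)=\frac1B\sum_{j:\ e\notin I_j}r_j\qquad(e\in N).
\]
This is a probability vector because $|N\setminus I_j|=\beta_j$. Now fix $F\subseteq N$ and put $f_j=|F\setminus I_j|$. Then $\sum_jr_jf_j=Bq(F)$.

\medskip\noindent\emph{The repair invariant.}
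We build $R$ phase by phase, starting from the empty set. Components of $R$ include isolated nodes. Let $F/R$ be the multigraph that $F$ forms on these components, and let $P(R)\subseteq\mathbb F_2^F$ be its cycle space. This space only grows as $R$ grows. We maintain the following invariant:
\[
\text{before phase $j$, \quad $z\cap F\in P(R)$ for all $z\in Z_j$.}
\]
These restrictions span a space of dimension at least $|F\cap I_j|$, so $P(R)$ has codimension at most $f_j$. The codimension equals the number of edges in a spanning forest of $F/R$. Hence at most $2f_j$ components are \emph{active}, meaning incident with a non-loop edge of $F/R$. After the last phase the codimension is zero. Then all edges of $F/R$ are loops, as the lemma requires.

\medskip\noindent\emph{Cycles of step (a).}
For each such cycle $z$ in turn, add $z\setminus F$ to $R$ unless $z\cap F\in P(R)$ already. An addition puts $z\cap F$ into $P(R)$ and lowers the codimension. The total cost is at most $2\tau r_jf_j$.

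\medskip\noindent\emph{Cycles of step (b).}
In $Q_j$, threads cost at most $r_j$ and cycles cost more than $2\tau r_j$. So every node is within distance $r_j$ of a branch node. From a branch node there are at least $2^\tau$ non-backtracking walks of $\tau$ threads. Their ends are distinct, since otherwise there would be a cycle of cost at most $2\tau r_j$. Thus every ball of radius $(\tau+1)r_j$ around a node of $Q_j$ contains at least $2^\tau$ branch nodes.

Put $\Delta=2(\tau+1)r_j$. Let $M$ be a maximal set of nodes with pairwise distances in $Q_j$ greater than $\Delta$. Their balls are disjoint, so $|M|\le2^{1-\tau}\beta_j$.

Let $Q'$ be the graph whose nodes are the components of $R$ that meet $Q_j$ and whose edges are those of $Q_j-F$. Call a node of $Q'$ a \emph{center} if it is active or meets $M$. Every node of $Q'$ is within distance $\Delta$ of a center. To see this, follow a shortest path to $M$ in $Q_j$, skip the loops of $F/R$, and stop just before the first non-loop edge of $F/R$, if there is one.

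Assign each node of $Q'$ to a nearest center, and each center to itself. Edges of $Q'$ cost at most $r_j$, so the centers of adjacent nodes are within distance $2\Delta+r_j$. We can therefore connect all centers within each component of $Q'$ at a cost of at most $2\Delta+r_j$ per center. Add these edges to $R$. They cost at most
\[
(4\tau+5)\,r_j\,\bigl(2f_j+2^{1-\tau}\beta_j\bigr).
\]

Let $z$ be a cycle of $Q_j$. Each component of $Q'$ contains an even number of ends of edges of $z\cap F$, since no edge of $z\setminus F$ leaves it. Edges that were loops contribute their ends in pairs. All the other ends in this component lie in active nodes, which have now been merged. Hence $z\cap F\in P(R)$, and the invariant holds for $j+1$.

\medskip\noindent\emph{Total cost.}
Phase $j$ adds cost at most $20\tau r_j(f_j+2^{-\tau}\beta_j)$. The sum over all phases is $20\tau B(q(F)+2^{-\tau})$, and \eqref{eq:budget} completes the proof.
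\end{proof}

We can now define $p_2$. Let $\tau$ be the least positive integer with $\tau2^{-\tau}\le\eps/32000$, so that $\tau=O(\log(2/\eps))$. Let $H$ be the multigraph on $T$ formed by the tree $S$ and a separate edge for each leg of $\pi$, with costs $\ell_A$. By (T), its total cost is at most $2L$. Apply Lemma~\ref{lem:repair}, with $N$ the legs of $\pi$. Each unconfirmed leg $e$ gives $q(e)/2$ to each of its witnesses. The prices of the confirmed legs go to an arbitrary node of $O$. The result is $p_2$.

\subsection{Efficiency of Priced Search}

Let $X$ be an $(\alpha,\eps)$-certificate. Fix an iteration, and let $F$ be the set of legs of $\pi$ with a witness in $X$. We claim that $q(F)>\eps/(32000\tau)$.

Suppose not. Lemma~\ref{lem:repair} gives a set $R$ with
\[
2c(R)\le16000\,\tau\,\bigl(q(F)+2^{-\tau}\bigr)L\le\eps L .
\]
For each leg of $F$, take a path in $R$ between its ends, and let $R_1$ be the symmetric difference of these paths. Remove $F$ from $\pi$, add $R_1$ once, and add $R\setminus R_1$ twice. The resulting multigraph connects $T$ and has the degree parities of $\pi$. An Euler trail in it is a plan $\pi'$.

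Each leg of $\pi'$ is a tree leg, a confirmed leg, or an unconfirmed leg with both witnesses outside $X$. In the first two cases $\ell_X\le cost^*=\ell_A$, and in the third $\ell_X\le\ell_A$ by Lemma~\ref{lem:witness}. So $\ell_X(\pi')\le(1+\eps)L\le(1+\eps)C^*$, and (C) applies to $\pi'$.

By Lemma~\ref{lem:witness}, $X$ settles no leg of the third kind. Thus our search already knows a least-cost path for every leg that the fallback of $\pi'$ may use. It follows that
\[
U(A)\le\fb_X(\pi')\le\alpha(1+\eps)L .
\]
This contradicts the loop condition and proves the claim. Consequently $p(X)\ge q(F)/6>\eps/(192000\tau)$ in every iteration.

If $X$ is only an $(\alpha,0)$-certificate, it still meets $O$ in every iteration. Otherwise $F=\emptyset$, and the same reasoning with $\pi'=\pi$ gives $U(A)\le\alpha L$. Since $|O|\le2k$, the uniform vector $p_3$ gives $p(X)\ge1/(6k)$. With Lemma~\ref{lem:credit}, we have proved the following.

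\begin{theorem}\label{thm:route}
Priced Search returns a route of cost at most $\alpha(1+\eps)C^*$. The number of its expansions beyond $A_0$ is
\begin{enumerate}
\item[(i)] $O(\eps^{-1}\log(2/\eps))\cdot|X|$ for every $(\alpha,\eps)$-certificate $X$, with an absolute constant, and
\item[(ii)] at most $6k|X|$ for every $(\alpha,0)$-certificate $X$.
\end{enumerate}
\end{theorem}

Take $\alpha=1$ and compute the tree by Lemma~\ref{lem:tree}. Starting from nothing, we obtain a $(1+\eps)$-approximation with $2|X_0|+O(\eps^{-1}\log(2/\eps))|X|$ expansions. Here $X_0$ is a smallest tree certificate and $X$ is a smallest $(1,\eps)$-certificate.

\section{Limits on Any Search}

Both constructions start from a graph $\Gamma$ on the terminals, with $s=d$. Some of its edges are \emph{tunnels}. A tunnel of depth $D$ is subdivided by $2D$ interior nodes into pieces of equal cost. Let $\bar G$ be the subdivided graph, and let $\bar h_t$ be the distance to $t$ in $\bar G$. An instance is obtained by deleting some pieces. The heuristic stays consistent and says nothing about which pieces are missing. For every $X$, the value $\ell_X$ is at least the distance in $\Gamma$.

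The instances are random. It suffices to analyze deterministic searches and then average over the random choices of a randomized one. We count only expansions of interior nodes, so the bounds hold even when all terminals are expanded for free.

\subsection{The dependence on $\eps$}

Fix $n\ge2$ and $D\ge2n+1$. Let $\Gamma$ consist of $n$ triangles $sa_ia_i'$ that share only $s$. The edges at $s$ cost 2 and form the tree $S$. Each edge $a_ia_i'$ is a tunnel of cost 3 and depth $nD$. Choose $i^*$ uniformly. In tunnel $i^*$, delete the piece after the $D$-th interior node from $a_{i^*}$. In every other tunnel, delete the middle piece. Then $C^*=8n$, and (T) holds with $A_0=T$.

Let $X$ consist of $T$ and those $D$ interior nodes, so $|X|\le2D$. In $G_X$, every path from $a_{i^*}$ to another terminal passes through $s$. Hence $\ell_X$ is at least the distance in $\Gamma$ without tunnel $i^*$. This gives $L(X)\ge7(n-1)+8=7n+1$. The doubled tree costs $8n$, so $X$ is an $(\alpha,\eps)$-certificate for $\alpha=8n/(7n+1)$ and every $\eps$.

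Until a search notices a missing piece, it behaves as on $\bar G$ and has $L(A)\le7n$. In its first $nD/2$ expansions on $\bar G$, it reaches no middle piece, and it spends $D$ or more expansions in at most $n/2$ tunnels. So with probability at least $1/2$, noticing a missing piece takes more than $nD/2$ expansions. For $\eps=1/(8n)$ we have $(1+\eps)7n<7n+1$ and $nD/4\ge|X|/(64\eps)$. This proves the following.

\begin{theorem}\label{thm:eps}
Let $\eps=1/(8n)$ with $n\ge2$. For some $\alpha\ge1$ there is a random instance with an $(\alpha,\eps)$-certificate $X$ on which every search needs at least $|X|/(64\eps)$ expected expansions to reach $(1+\eps)L(A)\ge L(X)$. It needs as many to reach $U(A)\le\alpha(1+\eps)L(A)$. This holds even if the tree is given.
\end{theorem}

\subsection{Ratios below 2 without a margin}

We construct $b$ candidate routes with about $b$ tunnels each, on only $O(b)$ terminals. One candidate is real, and any route with ratio noticeably below 2 needs one of its tunnels. A certificate can refute each false candidate by inspecting one tunnel. A search does not know which tunnel that is. The difficulty is to prevent cheap mixtures of different candidates.

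\paragraph{The candidates.} Fix $b\ge3$ and $D\ge1$. Take nodes $v_0,x_1,\dots,x_{b+1}$ and \emph{cells} $(u_y,m_y,v_y)$ for $1\le y<2b$. Write $u_{2b}$ for $x_1$. Add the following arcs, with surcharge zero unless one is stated:
\begin{itemize}
\item $u_y\leftrightarrow m_y\leftrightarrow v_y$ in each cell;
\item \emph{steps} $v_y\to u_{y+1}$ for $0\le y<2b$;
\item \emph{jumps} $v_i\to u_{i+b+1}$ for $0\le i<b$, with surcharge $2b(b^2-i^2)+i/b$;
\item $x_j\to v_{i+j}$ and $u_{i+j}\to x_{j+1}$ for $1\le j\le b$ and $0\le i<b$, each with \emph{offset} $i$ and surcharge $i^2$.
\end{itemize}
The cells play the role of the diamonds of Papadimitriou and Steiglitz \cite{PS}. For $0\le i<b$, let $P_i$ be the following Hamiltonian path from $v_0$ to $x_{b+1}$. It reaches $x_1$ by steps and the $i$-th jump, crossing each cell on its way from $u$ to $v$. It then follows $x_j,v_{i+j},m_{i+j},u_{i+j},x_{j+1}$ for $j=1,\dots,b$. Its surcharge is $2b^3+i/b$.

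\begin{lemma}\label{lem:paths}
Every other Hamiltonian path from $v_0$ to $x_{b+1}$ has surcharge at least $2b^3+2$.
\end{lemma}

\begin{proof}
To visit $m_y$, the path crosses cell $y$ either forward, from $u_y$ to $v_y$, or backward. A forward cell is entered and left by steps or jumps. A backward cell is entered from an $x$-node and left to an $x$-node. So the forward cells are exactly those visited before $x_1$.

Each of $x_1,\dots,x_b$ is followed by a backward cell, so exactly $b$ cells are backward. A jump skips $b$ cells. Hence the path uses exactly one jump, say the $i$-th, and the backward cells are $i+1,\dots,i+b$.

The offsets of the $b$ arcs entering these cells are integers with sum $bi$. Their squares add up to $bi^2$ if all of them equal $i$, and to at least $bi^2+2$ otherwise. The same holds for the $b$ arcs leaving these cells. If all $2b$ offsets equal $i$, the path is $P_i$.
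\end{proof}

\paragraph{The graph $\Gamma$.} As in the standard reduction from directed to undirected Hamiltonicity, replace each node $a$ by a path $a^-a^0a^+$ and each arc $a\to\tilde a$ by the edge $a^+\tilde a^-$. Put $s=v_0^-$. Join $x_{b+1}^+$ to $s$ by a path with $b$ new nodes, called the \emph{arm}. All $k=22b-3$ nodes are terminals. A Hamiltonian cycle of $\Gamma$ consists of the arm and the image of a directed Hamiltonian path from $v_0$ to $x_{b+1}$. We write $P_i$ also for the cycle given by $P_i$.

The edges $x_j^+v_y^-$ are \emph{short} tunnels, of depth $D$. The edges $u_y^+x_{b+1}^-$ are \emph{long} tunnels, of depth $bD$. Each tunnel lies on exactly one $P_i$. Each $P_i$ has $b$ short tunnels and one long tunnel.

Put $K=10b^3D$ and $\Lambda=100bK$. Let $\varphi=\Lambda$ on the $b$ new nodes of the arm, $\varphi=2K$ on the ends of tunnels, and $\varphi=K$ elsewhere. An edge $aa'$ costs $\varphi(a)+\varphi(a')$ plus its surcharge, and a long tunnel costs a further $2\Lambda$. Every surcharge is below $K$, and every edge of $\bar G$ costs at least 1. Let
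\[
\Phi=2\sum_{a\in T}\varphi(a)+2\Lambda+2b^3,\qquad\text{so that}\qquad\Phi+2\le(2b+3)\Lambda .
\]
We need three facts.
\begin{enumerate}
\item[(F1)] \emph{A route in $\Gamma$ with no long tunnel costs at least $4b\Lambda$.} Without the long tunnels, all edges of the arm are bridges, and each is crossed twice.

\item[(F2)] \emph{The cycle $P_i$ costs $\Phi+i/b$. Every route in $\Gamma$ other than these cycles costs at least $\Phi+2$.} By (F1), we may assume that the route has a long tunnel. Each visit to a terminal $a$ costs $2\varphi(a)$, so a repeated visit adds at least $2K\ge2b^3+2$. If no visit is repeated, apply Lemma~\ref{lem:paths}.

\item[(F3)] \emph{Let $aa'$ be an edge of $\Gamma$ whose ends and interior nodes all lie in $X$. Every $a$--$a'$ path in $G_X$ other than this edge costs at least $c(a,a')+2$.} Such a path visits a node $w$ off the edge, so it costs at least $\bar h_a(w)+\bar h_{a'}(w)$. This is the cost of an $a$--$a'$ walk through $w$ in $\bar G$. If the walk contains the whole edge, it also makes two moves at $w$, and we are done. Otherwise it contains another $a$--$a'$ path of $\Gamma$. That path pays at least $2K$ at a third terminal, which exceeds the surcharge of $aa'$ by more than 2. If $aa'$ is a long tunnel, the path also pays for the extra $2\Lambda$, because it uses another long tunnel or the whole arm.
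\end{enumerate}

\paragraph{The instance.} Choose $i^*\in\{0,\dots,b-1\}$ uniformly. Independently, mark one uniformly random short tunnel of each $P_i$. For every $i\ne i^*$, delete the middle pieces of the marked tunnel and of the long tunnel of $P_i$. By (F2), $C^*=\Phi+i^*/b$.

Ratio 2 is cheap on this instance. The ends of a short tunnel are connected by non-tunnel edges that each cost less than $4K$. The ends of a long tunnel are connected by non-tunnel edges that each cost at most $2\Lambda$. So no MST of $\Gamma$ has a tunnel. Since $\ell_T$ is the distance in $\Gamma$, (F3) shows that $T$ is a tree certificate.

Proving optimality is also cheap. Let $X$ consist of $T$, the interior nodes of all tunnels of $P_{i^*}$, and those of all marked tunnels. Then $|X|\le22b+6bD\le28bD$. Take a plan with $\ell_X(\pi)\le C^*$ and replace its legs by shortest paths of $\Gamma$. By (F2), the result is some $P_i$. The plan lists every terminal, so its legs are the edges of $P_i$.

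If $i\ne i^*$, then (F3) for the marked tunnel gives $\ell_X(\pi)\ge\Phi+2>C^*$. So $i=i^*$, and (F3) shows that all legs of $\pi$ are settled. Thus $X$ is a $(1,0)$-certificate with $L(X)=U(X)=C^*$. Its nodes can be expanded in a legal order.

\paragraph{The cost of searching.} We have $4b/(2b+3)>2-3/b$. By (F1), a route of cost at most $(2-3/b)C^*$ must therefore cross the long tunnel of $P_{i^*}$.

Say that a search \emph{tests} a tunnel when it first expands an end of the middle piece. This takes at least as many expansions inside the tunnel as its depth. It \emph{exposes} $i$ when it tests the long tunnel or the marked tunnel of $P_i$. A successful search must expose $i^*$. Until then, it behaves as on the \emph{null instance}, in which the two pieces are deleted for every $i$. The null instance is independent of $i^*$.

Consider the first $m$ expansions on the null instance, and count the exposed indices.
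\begin{itemize}
\item At most $m/(bD)$ are exposed through long tunnels.
\item There are at most $m/D$ tests of short tunnels, so at most $2m/(bD)$ indices receive more than $b/2$ of them.
\item Each of the first $b/2$ short tests for an unexposed index finds the marked tunnel with conditional probability at most $2/b$. These tests expose at most $2m/(bD)$ indices in expectation.
\end{itemize}
So $i^*$ is exposed within $m$ expansions with probability at most $5m/(b^2D)$. With probability at least $1/2$, the search needs more than $b^2D/10$ expansions. This yields our last theorem.

\begin{theorem}\label{thm:barrier}
For all $b\ge3$ and $D\ge1$ there is a random instance with $k=22b-3$ terminals, positive edge costs and consistent heuristics such that:
\begin{enumerate}
\item[(i)] the $k$ terminals form a tree certificate;
\item[(ii)] some legal sequence of at most $28bD$ expansions forms a $(1,0)$-certificate, reveals an optimal route and proves it optimal;
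\item[(iii)] every search, deterministic or randomized, that always returns a route of cost at most $(2-3/b)C^*$ expands at least $b^2D/20$ non-terminal nodes in expectation.
\end{enumerate}
\end{theorem}

The ratio between (iii) and (ii) is at least $b/560=\Omega(k)$, and $3/b<66/k$. So the factor in Theorem~\ref{thm:route}(ii) is optimal up to a constant whenever $\alpha(1+\eps)$ is a constant below 2. Since $D$ is arbitrary, an additive term that depends only on $k$ does not help.

\section{Conclusions}

Once a minimum spanning tree of the terminals is known, lower bounds for MGPF can be proved up to $1+\eps$ with an expansion overhead of $\Theta(1/\eps)$, whatever the number of goals. Routes can be found with nearly the same overhead relative to certificates with margin $\eps$. Relative to certificates without a margin, the overhead is $\Theta(k)$ for every fixed ratio strictly between 1 and 2.

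We do not know whether the logarithm in Theorem~\ref{thm:route}(i) is necessary. The constants in Lemma~\ref{lem:repair} have not been optimized, each iteration solves a traveling salesman problem exactly, and we have run no experiments. Whether these prices also reduce running time in practice remains open.

\end{document}
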